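\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{A sharp convergence criterion for the policy iteration algorithm with vanishing discount for a class of average cost semicontinuous models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known convergence theorems for average cost policy iteration (PI) on Borel spaces rest on irreducibility or ergodicity hypotheses. This work dispenses with them for semicontinuous models with nonnegative costs. It studies the smoothed discounted PI algorithm run with a discount factor $\alpha_{n}\uparrow1$ that is updated at each iteration. Unbounded costs are allowed if the initial policy has a Lyapunov function, which enters the algorithm as a vanishing penalty. If $\sum_{n}(1-\alpha_{n})=\infty$, the average costs of the policies converge to the optimal one, provided that the latter can be approached uniformly in a sense determined by the Lyapunov condition. For bounded costs it suffices that the finite horizon optimal costs per stage converge uniformly to a constant. If the optimal cost is attained with a bounded remainder, the choice $\alpha_{n}=(n+1)/(n+3)$ gives an error $O(1/n)$, which is the best possible order. The divergence of the series is also necessary for convergence throughout this class of models. Moreover, the standard algorithm, which corresponds to $\alpha_{n}\equiv1$, can stay bounded away from the optimal cost in a uniformly ergodic model with strictly positive transition densities.
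\end{abstract}

\section{Introduction}

Howard's policy iteration (PI) algorithm \cite{Howard} is one of the basic solution methods for Markov decision processes \cite{HL96, HL99, Put94}. It alternates between computing the cost of a stationary policy and choosing a new policy that is greedy for that cost. When the one-step cost is only lower semicontinuous and the transition law is only weakly continuous, a measurable greedy policy may not exist; see Yu and Bertsekas \cite{Yu15}, who deal with discounted and total costs. For the discounted criterion, Vega-Amaya and Luque-V\'{a}squez \cite{VL23} removed this obstacle by passing to the lower semicontinuous envelope before each improvement, and they proved linear convergence. The present work is concerned with the average cost criterion.

For this criterion there is a second obstacle: once the state or action space is infinite, the available proofs need recurrence hypotheses. For finitely many states and compact action sets, Hordijk and Puterman \cite{HP87} studied unichain models, and Golubin \cite{Gol03} proved convergence when some state is recurrent under all stationary policies. Dekker \cite{Dek87} gave a multichain example in which the algorithm does not approach the optimal value. On Borel spaces, Hern\'{a}ndez-Lerma and Lasserre \cite{HL97}, \cite[Section 10.5]{HL99} assume geometric ergodicity, irreducibility, and a compactness property of the sequence of relative value functions. Meyn \cite{Meyn97} assumes a minorization that is uniform over the policies generated by the algorithm. Such hypotheses leave out many semicontinuous models, for instance most systems on $\mathbb{R}^{d}$ that are deterministic or have discrete noise. They are not needed for the existence of optimal policies \cite{FKZ12, Schal93}.

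The algorithm studied here is that of \cite{VL23}, except that iteration $n$ uses its own discount factor $\alpha_{n}$, with $\alpha_{n}\uparrow1$. Each iteration still consists of one evaluation, one smoothing and one improvement, so no discounted control problem is ever solved. For unbounded costs, the initial policy must have a Lyapunov function, and a vanishing penalty built from that function is added to the cost. The question is how fast $\alpha_{n}$ may tend to one, and the answer is the condition
\begin{equation}
\sum_{n=0}^{\infty}(1-\alpha_{n})=\infty.\label{DIV}
\end{equation}

Specifically, for nonnegative costs the algorithm yields a nonincreasing sequence of upper bounds for the average costs of its policies. Under (\ref{DIV}) these bounds converge to the optimal average cost, provided that this cost can be approached uniformly in the sense of Condition \ref{UC} (Theorem \ref{PIA} below). No irreducibility, minorization or unichain hypothesis is made, and the optimality equation need not have a solution. If the optimal cost is attained with a bounded remainder, an explicit sequence $\{\alpha_{n}\}$ gives an error of order $1/n$ (Corollary \ref{RATE}), and no sequence gives a better order. Conversely, whenever (\ref{DIV}) fails, the algorithm fails in some model of the same class with compact spaces and bounded costs (Theorem \ref{IFF}). The construction also shows that the standard average cost algorithm can fail when all transition probabilities are mutually equivalent and all stationary policies are uniformly geometrically ergodic (Theorem \ref{EX}). Hence the compactness hypothesis in \cite[Section 10.5]{HL99} cannot simply be omitted.

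Several ingredients come from the theory of value iteration. Discount factors increasing to one, subject to (\ref{DIV}), were used there by Hordijk and Tijms \cite{HT75}. Their scheme is a form of Halpern's iteration \cite{Hal67}, for which Lee and Ryu \cite{LR25} obtained the optimal order $1/n$ in finite models. Monotone bounds for the average cost go back to Odoni \cite{Odoni}, and starting from a Lyapunov function to keep all policies stable is an idea of \cite{CM99, Meyn97}. However, the usual comparison between policy iteration and value iteration from a common starting point does not give Theorem \ref{PIA} (Remark \ref{REM}(a)). The main point of the proof is that the comparison can be started afresh at every iteration, from the current upper bound.

\section{Markov decision model}

Let $(X,A,\{A(x):x\in X\},Q,C)$ be a Markov decision model in the sense of \cite{HL96}. Thus: (a) the state space $X$ and the action space $A$ are Borel spaces; (b) the action sets $A(x)\subset A$ are nonempty and their graph $\mathbb{K}:=\{(x,a):a\in A(x)\}$ is a Borel set; (c) $Q$ is a stochastic kernel on $X$ given $\mathbb{K}$; (d) the one-step cost $C:\mathbb{K}\rightarrow\lbrack0,\infty)$ is measurable. Measurability always refers to the Borel $\sigma$-algebras.

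Write $\Pi$ for the set of all randomized history-dependent policies. Stationary policies are identified with the elements of the set $\mathbb{F}$ of measurable maps $f:X\rightarrow A$ with graph in $\mathbb{K}$. A policy $\pi$ and an initial state $x$ determine the law of the state-action process $\{(x_{t},a_{t})\}$, whose expectation operator is $E_{x}^{\pi}$. The average cost and its least value are
\[
J(\pi,x):=\limsup_{k\rightarrow\infty}\frac{1}{k}E_{x}^{\pi}\sum_{t=0}^{k-1}C(x_{t},a_{t}),\qquad J^{\ast}:=\inf_{x\in X}\inf_{\pi\in\Pi}J(\pi,x).
\]
The optimal $N$-stage cost and the optimal $\alpha$-discounted cost are denoted by $U_{N}(x)$ and $V_{\alpha}(x)$, respectively.

For a measurable function $u:X\rightarrow(-\infty,\infty]$ that is bounded below, $\mu(u)$ is its integral with respect to a probability measure $\mu$, and $Qu(x,a)$ is its integral with respect to $Q(\cdot|x,a)$. For $f\in\mathbb{F}$ put $C_{f}(x):=C(x,f(x))$, $Q_{f}u(x):=Qu(x,f(x))$ and
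\[
T_{f}u:=C_{f}+Q_{f}u,\qquad Tu(x):=\inf_{a\in A(x)}[C(x,a)+Qu(x,a)].
\]
The indicator function of a set $B$ is $I_{B}$. Finally, $u^{e}$ is the lower semicontinuous envelope of $u$, that is, its greatest lower semicontinuous minorant. Clearly $(u+c)^{e}=u^{e}+c$ for each constant $c$.

\section{Lyapunov condition and preliminary results}

The first hypothesis is a drift inequality for a single policy, which will be the initial policy of the algorithm.

\begin{condition}
\label{GC}Lyapunov condition: there are a policy $f_{0}\in\mathbb{F}$, a lower semicontinuous function $W:X\rightarrow\lbrack0,\infty)$, a nonempty Borel set $S\subset X$ and a constant $b\geq0$ such that
\[
C_{f_{0}}+Q_{f_{0}}W\leq W+bI_{S}.
\]
\end{condition}

The set $S$ need not be compact, small or petite. If $C$ is bounded, one may take $W=0$, $S=X$ and any $f_{0}$; this choice is called \emph{the bounded case} below.

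The second hypothesis is Assumption (W*) of \cite{FKZ12}. Its part (b) holds in particular if $x\rightarrow A(x)$ is upper semicontinuous with compact values, as in \cite{VL23}.

\begin{condition}
\label{CC}Continuity conditions:\smallskip

(a) $C$ is lower semicontinuous;\smallskip

(b) if $(y_{n},a_{n})\in\mathbb{K}$, $y_{n}\rightarrow y\in X$ and $\sup_{n}C(y_{n},a_{n})<\infty$, then $\{a_{n}\}$ has an accumulation point in $A(y)$;\smallskip

(c) $Qu$ is continuous on $\mathbb{K}$ whenever $u$ is bounded and continuous.
\end{condition}

For $\alpha\in(0,1)$ and $f\in\mathbb{F}$ define
\[
T_{\alpha,f}u:=T_{f}(\alpha u+(1-\alpha)W),\qquad T_{\alpha}u:=T(\alpha u+(1-\alpha)W),
\]
and
\[
V_{\alpha,f}:=\sum_{k=0}^{\infty}\alpha^{k}Q_{f}^{k}[C_{f}+(1-\alpha)Q_{f}W].
\]
These are the usual discounted operators and cost function for the one-step cost $C+(1-\alpha)QW$, which equals $C$ in the bounded case. Both operators are monotone, and adding a constant $c$ to $u$ adds $\alpha c$ to its image.

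\begin{remark}
\label{FP}Suppose that Conditions \ref{GC} and \ref{CC} hold.\smallskip

(a) If $u$ is lower semicontinuous and bounded below, then so is $Tu$, and $Tu=T_{f}u$ for some $f\in\mathbb{F}$. Moreover, each finite horizon problem has an optimal Markov policy. See \cite[Sections 3 and 4]{FKZ12}. Since $W$ is lower semicontinuous, the first assertion also holds for $T_{\alpha}$ and $T_{\alpha,f}$.\smallskip

(b) By monotone convergence, $V_{\alpha,f}=T_{\alpha,f}V_{\alpha,f}$. If $u$ is measurable and bounded below and $T_{\alpha,f}u\leq u$, then $V_{\alpha,f}\leq u$. This follows by iteration, because $\alpha^{k}Q_{f}^{k}u\geq\alpha^{k}\min\{0,\inf u\}\rightarrow0$.
\end{remark}

A number $\rho\geq0$ is called \emph{attainable with remainder} $H\in\lbrack0,\infty)$ if some policy $\pi\in\Pi$ satisfies
\begin{equation}
E_{x}^{\pi}\Big[\sum_{t=0}^{k-1}C(x_{t},a_{t})+W(x_{k})\Big]\leq W(x)+k\rho+H\qquad\forall x\in S,\ k\in\mathbb{N}.\label{ATT}
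\end{equation}
It is called \emph{attainable} if this is so for some $H$. Let $\rho^{\ast}$ be the infimum of the attainable numbers. The policy $f_{0}$ shows that $b$ is attainable, and (\ref{ATT}) implies that $J(\pi,x)\leq\rho$ on $S$. Hence $J^{\ast}\leq\rho^{\ast}\leq b$.

\begin{condition}
\label{UC}Uniformity condition: $\rho^{\ast}=J^{\ast}$.
\end{condition}

This condition asks only that good policies exist. It imposes nothing on the other policies, in particular on those met by the algorithm. Two of the sufficient conditions given next use the optimality inequality
\begin{equation}
J^{\ast}+h\geq C_{g}+Q_{g}h,\label{ACOI}
\end{equation}
where $g\in\mathbb{F}$ and $h:X\rightarrow\mathbb{R}$ is measurable. Put
\[
R(x):=\sup_{0\leq\alpha<1}[V_{\alpha}(x)-\inf V_{\alpha}].
\]
By \cite[Section 5]{FKZ12}, if Condition \ref{CC} holds, $J^{\ast}<\infty$ and $R$ is finite, then $(1-\alpha)\inf V_{\alpha}\rightarrow J^{\ast}$ as $\alpha\uparrow1$, and (\ref{ACOI}) has a solution in which $h$ is lower semicontinuous and $0\leq h\leq R$.

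\begin{proposition}
\label{SUF}Suppose that Conditions \ref{GC} and \ref{CC} hold.\smallskip

(a) In the bounded case, $\rho^{\ast}=\lim_{N}\sup_{x}U_{N}(x)/N$. If $U_{N}/N$ converges uniformly to a constant, then Condition \ref{UC} holds.\smallskip

(b) If $X$ is finite, $W=0$, and $\inf_{\pi}J(\pi,x)$ does not depend on $x$, then Condition \ref{UC} holds.\smallskip

(c) If (\ref{ACOI}) has a solution with $\sup_{k\geq0}\sup_{x\in S}E_{x}^{g}(W+|h|)(x_{k})<\infty$, then $J^{\ast}$ itself is attainable.\smallskip

(d) Suppose that $R$ is finite on $X$ and bounded on $S$. If $W\leq c(1+h)$ for a constant $c$ and a solution of (\ref{ACOI}) with $0\leq h\leq R$, then Condition \ref{UC} holds.
\end{proposition}

\begin{proof}
(a) Let $d_{N}:=\sup U_{N}$. If an $N$-stage optimal policy is repeated periodically, the first $k$ stages cost at most $(k/N+1)d_{N}$. So $\rho^{\ast}\leq d_{N}/N$ for all $N$. On the other hand, (\ref{ATT}) gives $d_{N}\leq N\rho+H$. Thus $d_{N}/N\rightarrow\rho^{\ast}$. The second assertion follows because $J(\pi,x)\geq\limsup_{N}U_{N}(x)/N$.

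(b) Given $\rho>J^{\ast}$, use from each initial state a policy whose average cost from that state is less than $\rho$. Since there are finitely many states, (\ref{ATT}) holds for some $H$.

(c) Iteration of (\ref{ACOI}) bounds the left side of (\ref{ATT}), with $\pi=g$, by $kJ^{\ast}+h(x)+E_{x}^{g}(W-h)(x_{k})$.

(d) Let $r_{k}(x):=E_{x}^{g}h(x_{k})$. By (\ref{ACOI}),
\begin{equation}
E_{x}^{g}C_{g}(x_{k})+r_{k+1}(x)\leq r_{k}(x)+J^{\ast}.\label{STEP}
\end{equation}
In particular $0\leq r_{k}\leq h+kJ^{\ast}$. Multiplying (\ref{STEP}) by $(1-\alpha)\alpha^{k}$ and summing gives
\[
(1-\alpha)^{2}\sum_{j=1}^{\infty}\alpha^{j-1}r_{j}\leq J^{\ast}-(1-\alpha)\inf V_{\alpha}+(1-\alpha)h.
\]
Take $\alpha=1-1/k$, so that $\alpha^{j-1}\geq e^{-1}$ for $j\leq k$. It follows that $k^{-2}\sum_{j=1}^{k}r_{j}\rightarrow0$ uniformly on $S$. For $\varepsilon\in(0,1)$ and $(1-\varepsilon)k<j\leq k$, inequality (\ref{STEP}) gives $r_{k}\leq r_{j}+\varepsilon kJ^{\ast}$. Averaging over these $j$ yields
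\[
\frac{r_{k}}{k}\leq\varepsilon J^{\ast}+\frac{1}{\varepsilon k^{2}}\sum_{j=1}^{k}r_{j}.
\]
Hence $r_{k}/k\rightarrow0$ uniformly on $S$. For $\pi=g$, the left side of (\ref{ATT}) is at most $kJ^{\ast}+h(x)+c(1+r_{k}(x))$. So every $\rho>J^{\ast}$ is attainable.
\end{proof}

Part (c) covers the usual weighted norm framework. Suppose that $C\leq cW_{0}$ and $QW_{0}\leq\beta W_{0}+d$ on $\mathbb{K}$, where $c,d>0$, $\beta\in(0,1)$ and $W_{0}\geq1$ is lower semicontinuous. Then Condition \ref{GC} holds for every $f_{0}$ with
\[
W=\frac{2cW_{0}}{1-\beta},\qquad b=\frac{2cd}{1-\beta},\qquad S=\{x:cW_{0}(x)\leq b\},
\]
and (c) applies to any solution of (\ref{ACOI}) for which $h/W_{0}$ is bounded. The following model, in contrast, need not have any irreducibility property.

\begin{example}
\label{LIN}\upshape Let $X=\mathbb{R}^{d}$, $A(x)=\mathbb{R}^{p}$ and $x_{t+1}=Fx_{t}+Ga_{t}+\xi_{t}$, where the pair $(F,G)$ is controllable. The disturbances are i.i.d.\ with a finite second moment, and their law is otherwise arbitrary. Let $C\geq0$ be any lower semicontinuous function such that, for some $c>0$,
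\[
c^{-1}(|x|^{2}+|a|^{2})-c\leq C(x,a)\leq c(1+|x|^{2}+|a|^{2}).
\]
Condition \ref{CC} clearly holds. Choose a matrix $D$ with $(F+GD)^{d}=0$. Condition \ref{GC} holds with $f_{0}(x)=Dx$, with $W$ a large multiple of a quadratic Lyapunov function for $F+GD$, and with $S$ a ball.

Moreover, $J^{\ast}$ is attainable. Since $C$ is strictly unbounded, the minimum pair theorem \cite[Section 5.7]{HL96} gives a randomized stationary policy with an invariant distribution whose mean cost is at most $J^{\ast}$. The controller can simulate the corresponding stationary process $(x_{t}^{\prime},a_{t}^{\prime})$, driving it with the observed disturbances, and apply $a_{t}=a_{t}^{\prime}+D(x_{t}-x_{t}^{\prime})$. Conditioning on the history turns this rule into a policy in $\Pi$. The two processes coincide for $t\geq d$, and their second moments are bounded uniformly in $t$ and in $x_{0}\in S$. This gives (\ref{ATT}) with $\rho=J^{\ast}$.
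\end{example}

\section{The policy iteration algorithm}

Conditions \ref{GC} and \ref{CC} are in force throughout this section, and $\{\alpha_{n}\}$ is a nondecreasing sequence in $(0,1)$. The algorithm is the following.

\begin{description}
\item[Initial step.] Take the policy $f_{0}$ of Condition \ref{GC} and put $n=0$.

\item[Evaluation step.] Compute $v_{n}:=V_{\alpha_{n},f_{n}}$, the least nonnegative solution of the linear equation
\[
v=C_{f_{n}}+(1-\alpha_{n})Q_{f_{n}}W+\alpha_{n}Q_{f_{n}}v.
\]

\item[Smoothing step.] Compute the envelope $v_{n}^{e}$.

\item[Improvement step.] Choose any $f_{n+1}\in\mathbb{F}$ such that
\[
T_{\alpha_{n},f_{n+1}}v_{n}^{e}=T_{\alpha_{n}}v_{n}^{e},
\]
which is possible by Remark \ref{FP}(a). Increase $n$ by one and return to the evaluation step.
\end{description}

For $W=0$ and constant $\alpha_{n}$ this is the algorithm of \cite{VL23}. Progress is measured by the numbers
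\[
M_{n}:=(1-\alpha_{n})\sup_{x\in X}[v_{n}(x)-W(x)].
\]
The first lemma shows that they bound the average costs and that raising the discount factor does not spoil them.

\begin{lemma}
\label{L1}(a) $M_{0}\leq b$.\smallskip

(b) Let $M\geq M_{n}$ be a real number and put $u_{j}:=v_{j}-M/(1-\alpha_{j})$ for $j=n,n+1$. Then
\[
u_{n+1}\leq u_{n}\leq W\qquad\text{and}\qquad u_{n+1}\leq T_{\alpha_{n}}u_{n}-M.
\]

(c) $M_{n+1}\leq M_{n}$ and $J(f_{n},x)\leq M_{n}$ for all $n\in\mathbb{N}_{0}$ and $x\in X$.
\end{lemma}

\begin{proof}
(a) By Condition \ref{GC}, the function $u:=W+b/(1-\alpha_{0})$ satisfies $T_{\alpha_{0},f_{0}}u\leq u$. Remark \ref{FP}(b) gives $v_{0}\leq u$.

(b) Write $\alpha:=\alpha_{n}$, $\alpha^{\prime}:=\alpha_{n+1}$ and $f:=f_{n+1}$. The inequality $u_{n}\leq W$ restates $M\geq M_{n}$. As in \cite[Lemma 4.1]{VL23}, the function $T_{\alpha}v_{n}^{e}$ is a lower semicontinuous minorant of $T_{\alpha,f_{n}}v_{n}=v_{n}$, so $T_{\alpha}v_{n}^{e}\leq v_{n}^{e}$. Therefore
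\[
s:=T_{\alpha}v_{n}^{e}-\frac{M}{1-\alpha}=T_{\alpha}u_{n}^{e}-M=T_{\alpha,f}u_{n}^{e}-M
\]
is bounded below and satisfies $s\leq u_{n}^{e}\leq u_{n}\leq W$. Since $\alpha^{\prime}\geq\alpha$, this implies
\[
\alpha^{\prime}s+(1-\alpha^{\prime})W\leq\alpha^{\prime}u_{n}^{e}+(1-\alpha^{\prime})W\leq\alpha u_{n}^{e}+(1-\alpha)W.
\]
Applying $T_{f}$ gives $T_{\alpha^{\prime},f}s\leq s+M$, that is,
\[
T_{\alpha^{\prime},f}\Big(s+\frac{M}{1-\alpha^{\prime}}\Big)\leq s+\frac{M}{1-\alpha^{\prime}}.
\]
By Remark \ref{FP}(b), $u_{n+1}\leq s$. The assertions follow because $s\leq u_{n}$ and $s\leq T_{\alpha}u_{n}-M$.

(c) If $M_{n}$ is finite, part (b) with $M=M_{n}$ gives $u_{n+1}\leq W$, which means $M_{n+1}\leq M_{n}$. By (a) and induction this holds for all $n$. Hence $w:=\alpha_{n}v_{n}+(1-\alpha_{n})W$ is finite and nonnegative, and
\[
T_{f_{n}}w=v_{n}=w+(1-\alpha_{n})(v_{n}-W)\leq w+M_{n}.
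\]
Iteration yields
\begin{equation}
E_{x}^{f_{n}}\sum_{t=0}^{k-1}C(x_{t},a_{t})\leq w(x)+kM_{n},\label{CERT}
\end{equation}
and so $J(f_{n},x)\leq M_{n}$.
\end{proof}

The second lemma estimates the decrease of these bounds between any two iterations. For $n\geq m$ define
\[
\sigma_{m,m}:=0,\qquad\sigma_{m,n+1}:=1+\alpha_{n}\sigma_{m,n}.
\]

\begin{lemma}
\label{L2}If $\rho$ is attainable with remainder $H$, then for all $n\geq m\geq0$,
\begin{equation}
M_{n}\leq M_{m}-(1-\alpha_{n})[\sigma_{m,n}(M_{m}-\rho)-H].\label{KEY}
\end{equation}
\end{lemma}

\begin{proof}
Fix $m$, put $M:=M_{m}$, and define
\[
q_{j}:=v_{j}-\frac{M}{1-\alpha_{j}}+\sigma_{m,j}(M-\rho),\qquad j\geq m.
\]
These functions are measurable, finite and bounded below, and $q_{m}\leq W$. Since $M\geq M_{j}$ for $j\geq m$, Lemma \ref{L1}(b) and the recursion for $\sigma_{m,j}$ give $q_{j+1}\leq T_{\alpha_{j}}q_{j}-\rho$. In other words,
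\begin{equation}
q_{j+1}(x)\leq C(x,a)-\rho+(1-\alpha_{j})QW(x,a)+\alpha_{j}Qq_{j}(x,a)\label{REC}
\end{equation}
for all $(x,a)\in\mathbb{K}$. Inequality (\ref{KEY}) is equivalent to $q_{n}\leq W+H$, which is proved by induction on $n$. The case $n=m$ is clear, so let $N:=n-m\geq1$.

If $x\notin S$, take $j=n-1$ and $a=f_{0}(x)$ in (\ref{REC}). The induction hypothesis, Condition \ref{GC} and $\rho\geq0$ give
\[
q_{n}(x)\leq T_{f_{0}}W(x)-\rho+\alpha_{n-1}H\leq W(x)+H.
\]

If $x\in S$, let $\pi$ be as in (\ref{ATT}). Put $p_{0}:=1$ and $p_{t}:=\alpha_{n-1}\cdots\alpha_{n-t}$ for $1\leq t<N$, and set $p_{N}:=0$. Apply (\ref{REC}) at $(x_{t},a_{t})$ with $j=n-1-t$ for $t=0,\ldots,N-1$, using $q_{m}\leq W$ at the last step. This yields
\begin{align*}
q_{n}(x) & \leq\sum_{t=0}^{N-1}p_{t}E_{x}^{\pi}[C(x_{t},a_{t})-\rho]+\sum_{k=1}^{N}(p_{k-1}-p_{k})E_{x}^{\pi}W(x_{k})\\
& =\sum_{k=1}^{N}(p_{k-1}-p_{k})E_{x}^{\pi}\Big[\sum_{t=0}^{k-1}C(x_{t},a_{t})+W(x_{k})-k\rho\Big].
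\end{align*}
The weights $p_{k-1}-p_{k}$ are nonnegative and add up to one. Thus (\ref{ATT}) gives $q_{n}(x)\leq W(x)+H$.
\end{proof}

\begin{theorem}
\label{PIA}Suppose that Conditions \ref{GC} and \ref{CC} hold, that $\alpha_{n}\uparrow1$, and that $\sum_{n}(1-\alpha_{n})=\infty$. Then, for any choice of minimizers in the improvement steps:\smallskip

(a) $\sup_{x}J(f_{n},x)\leq M_{n}\leq b$ for all $n$, and $M_{n}$ decreases to a limit $M_{\infty}\leq\rho^{\ast}$;\smallskip

(b) if Condition \ref{UC} holds, then $M_{\infty}=J^{\ast}$, and therefore
\[
\lim_{n\rightarrow\infty}\sup_{x\in X}|J(f_{n},x)-J^{\ast}|=0;
\]

(c) in the bounded case, with no further hypothesis,
\[
M_{\infty}=\rho^{\ast}=\lim_{N\rightarrow\infty}\sup_{x\in X}\frac{U_{N}(x)}{N}.
\]
\end{theorem}

\begin{proof}
(a) In view of Lemma \ref{L1}, only $M_{\infty}\leq\rho^{\ast}$ needs a proof. Suppose instead that some $\rho<M_{\infty}$ is attainable with remainder $H$. Fix $N\in\mathbb{N}$ such that $N(M_{\infty}-\rho)/2\geq H+1$. Since $\alpha_{m}\uparrow1$, there is $m_{0}$ such that
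\[
\sigma_{m,m+N}\geq N\alpha_{m}^{N}\geq N/2\qquad\forall m\geq m_{0}.
\]
For these $m$, Lemma \ref{L2} gives $1-\alpha_{m+N}\leq M_{m}-M_{m+N}$. As $0\leq M_{m}\leq b$, summation yields
\[
\sum_{m\geq m_{0}}(1-\alpha_{m+N})\leq Nb,
\]
which contradicts the divergence of the series.

(b) This follows from (a) and $J^{\ast}\leq J(f_{n},x)\leq M_{n}$.

(c) Here the function $w$ in (\ref{CERT}) is bounded, so each $M_{n}$ is attainable. Thus $M_{\infty}\geq\rho^{\ast}$. Now use (a) and Proposition \ref{SUF}(a).
\end{proof}

The next result gives an explicit error bound. It applies with $\rho=J^{\ast}$ in the situations of Proposition \ref{SUF}(c) and Example \ref{LIN}. The discount factors do not depend on the model.

\begin{corollary}
\label{RATE}Suppose that Conditions \ref{GC} and \ref{CC} hold and let $\alpha_{n}=(n+1)/(n+3)$. If $\rho$ is attainable with remainder $H$, then
\[
\sup_{x\in X}J(f_{n},x)\leq M_{n}\leq\rho+\frac{\max\{4b,12H\}}{n+3}\qquad\forall n\in\mathbb{N}_{0}.
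\]
\end{corollary}

\begin{proof}
Put $P_{n}:=(n+1)(n+2)(n+3)$. Induction on $n$ shows that $(n+1)(n+2)\sigma_{m,n}=(P_{n}-P_{m})/3$. Hence, with $z:=(m+3)/(n+3)$,
\[
0<1-(1-\alpha_{n})\sigma_{m,n}=\frac{1}{3}+\frac{2P_{m}}{3P_{n}}\leq\frac{1+2z^{3}}{3}.
\]
By (\ref{KEY}), the numbers $e_{n}:=(n+3)\max\{M_{n}-\rho,0\}$ satisfy
\[
e_{n}\leq\frac{1+2z^{3}}{3z}\,e_{m}+2H.
\]
For $n\geq2$ take $m:=\lceil(n+3)/2\rceil-3$. Then $0\leq m<n$ and $1/2\leq z\leq3/5$. The coefficient of $e_{m}$ is convex in $z$ and is at most $5/6$ at both ends of this interval. Thus $e_{n}\leq\frac{5}{6}e_{m}+2H$. Since $e_{0},e_{1}\leq4b$, induction gives $e_{n}\leq\max\{4b,12H\}$.
\end{proof}

\begin{remark}
\label{REM}\upshape(a) The case $m=0$ of (\ref{KEY}) is the comparison with value iteration started from $W$. Since $\sigma_{0,n}\leq n$, this case yields no progress in the limit if $n(1-\alpha_{n})\rightarrow0$, as happens when $1-\alpha_{n}$ is of order $1/(n\log n)$.

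(b) No choice of discount factors improves the order $1/n$. Given $n\geq1$, let $N:=n+1$, $X=\{1,\ldots,N\}$ and $W=0$. At each state one may stay at cost $1$. One may also move from $x>1$ to $x-1$ at cost $1+1/(2N)$, and from $1$ to $N$ at no cost. Moving forever is optimal, and $J^{\ast}\leq1-1/(2N)$ is attainable with remainder $1$. Let $f_{0}$ stay everywhere, so that $b=1$. If $f_{j}$ stays at all $x>j$, then $v_{j}$ is constant on these states, and so $f_{j+1}$ stays at all $x>j+1$. Hence $J(f_{n},N)-J^{\ast}\geq1/(2n+2)$.

(c) Lemmas \ref{L1} and \ref{L2} use Condition \ref{CC} only for the smoothing and improvement steps. Theorem \ref{PIA}(a),(b) and Corollary \ref{RATE} therefore also hold without smoothing, with the same proofs, in any model where each $T_{\alpha_{n}}v_{n}$ is attained by a measurable selector. This includes the usual setwise continuous models.

(d) If the optimal average cost depends on the initial state, Condition \ref{UC} cannot hold. Theorem \ref{PIA} then bounds only the largest of the costs $J(f_{n},x)$, and optimality state by state is not claimed.
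\end{remark}

\section{Necessity of the divergence condition}

Only the bounded case is considered in this section, so $W=0$. The first theorem allows $\alpha_{n}=1$, with the convention that $v_{n}$ is then a bounded solution of the Poisson equation $j_{n}+v_{n}=C_{f_{n}}+Q_{f_{n}}v_{n}$, where $j_{n}$ is a constant. The functions $v_{n}$ turn out to be continuous, so smoothing has no effect, and the case $\alpha_{n}\equiv1$ is the standard average cost algorithm.

\begin{theorem}
\label{EX}Let $\alpha_{n}\in(0,1]$ satisfy $\sum_{n}(1-\alpha_{n})\leq\delta:=1/100$. There are a model and an initial policy such that $X$ and $A$ are compact, $A(x)=A$, $0\leq C\leq4$, Condition \ref{CC} holds, and:\smallskip

(a) $Q(\cdot|x,a)=\mu_{a}$ does not depend on $x$, is setwise continuous in $a$, and has a density with values in $(0,4]$ with respect to a fixed probability measure $\lambda$;\smallskip

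(b) $|\mu_{a}(B)-\mu_{a^{\prime}}(B)|\leq63/64$ for all $a,a^{\prime}$ and all Borel sets $B$, so every stationary policy is uniformly ergodic with rate $63/64$;\smallskip

(c) some stationary policy has one-step cost identically zero;\smallskip

(d) each $v_{n}$ is continuous, each improvement step has a unique minimizer at every state, and $J(f_{n},x)\geq1$ for all $n$ and $x$.
\end{theorem}

\begin{proof}
\emph{The model.} Let $X:=\{0,1\}^{\mathbb{N}_{0}}$ and let $\lambda$ be the fair coin-tossing measure. For $m\in\mathbb{N}_{0}$ let $B_{m}$ be the set of sequences whose coordinates $m,m+1,m+2$ are $1,0,0$. These sets are open and closed and have measure $1/8$. Two of them are disjoint if their indices differ by $1$ or $2$, and independent if their indices differ by more. Put
\[
\nu_{m}:=\lambda(\cdot|B_{m}),\qquad h_{n}:=4-4I_{B_{n+1}}-2I_{B_{n}}.
\]
Let $A:=\mathbb{N}_{0}\cup\{\infty\}$ be the one-point compactification of $\mathbb{N}_{0}$. For $1\leq m<\infty$ put
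\[
\kappa_{m}:=2^{-m}\delta,\qquad\varepsilon_{m}:=\sum_{i\geq m}[2(1-\alpha_{i})+\kappa_{i}]\leq3\delta,
\]
and
\[
\mu_{m}:=(1-\kappa_{m})\frac{\nu_{m-1}+\nu_{m}}{2}+\kappa_{m}\lambda,\qquad C(x,m):=\varepsilon_{m}+2I_{X\setminus B_{m}}(x).
\]
Finally, let $\mu_{0}=\mu_{\infty}:=\lambda$, $C(x,0):=h_{0}(x)$ and $C(x,\infty):=0$.

The cost is lower semicontinuous, and the action $\infty$ gives (c). For each cylinder set $B$ one has $\mu_{m}(B)=\lambda(B)$ for all large $m$. The densities take values in $(0,4]$, so approximation by cylinders gives $\mu_{m}(B)\rightarrow\lambda(B)$ for all Borel sets. This proves (a) and Condition \ref{CC}.

For $1\leq m<\infty$ the density of $\mu_{m}$ is at least $1$ on $B_{m-1}\cup B_{m}$. If $m\leq m^{\prime}$, then $(B_{m-1}\cup B_{m})\cap(B_{m^{\prime}-1}\cup B_{m^{\prime}})$ contains $B_{m}$ when $m^{\prime}\leq m+1$. Otherwise it contains $B_{m-1}\cap B_{m^{\prime}}$, which has measure $1/64$. Thus any two of the measures $\mu_{a}$, including $\lambda$, have a common part of mass at least $1/64$. This proves (b).

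Define stationary policies by $\varphi_{0}\equiv0$ and, for $n\geq1$,
\[
\varphi_{n}(x):=n+1\ \text{ if }x\in B_{n+1},\qquad\varphi_{n}(x):=n\ \text{ otherwise}.
\]
Take $f_{0}=\varphi_{0}$. It will be shown that $f_{n}=\varphi_{n}$ forces $f_{n+1}=\varphi_{n+1}$.\smallskip

\emph{Evaluation.} Since the transition law depends only on the action, $v_{n}-C_{\varphi_{n}}$ is constant on each set where $\varphi_{n}$ is constant. Hence, after subtracting a constant that does not affect the improvement step,
\[
v_{n}=h_{n}+t_{n}I_{B_{n+1}}
\]
for some number $t_{n}$, with $t_{0}=0$. In particular, $v_{n}$ is continuous. For $n\geq1$, subtract the evaluation equation at a point of $B_{n}$ from that at a point of $B_{n+1}$ to get
\begin{equation}
t_{n}-2=\varepsilon_{n+1}-\varepsilon_{n}+\alpha_{n}[\mu_{n+1}(v_{n})-\mu_{n}(v_{n})].\label{TN}
\end{equation}
The properties of the sets $B_{m}$ give, for all $n\geq0$,
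\begin{equation}
\nu_{n+1}(h_{n})=0,\quad\nu_{n}(h_{n})=2,\quad\nu_{n-1}(h_{n})=\nu_{n+2}(h_{n})=4,\quad\lambda(h_{n})=\tfrac{13}{4},\label{INT}
\end{equation}
where $\nu_{n-1}$ is omitted if $n=0$, and $\nu_{m}(h_{n})\geq13/4$ for all other $m$. Thus, for $n\geq1$,
\begin{equation}
\mu_{n+1}(h_{n})=1+\tfrac{9}{8}\kappa_{n},\qquad\mu_{n}(h_{n})=3+\tfrac{1}{4}\kappa_{n},\label{MU}
\end{equation}
and $p:=\mu_{n+1}(B_{n+1})-\mu_{n}(B_{n+1})$ belongs to $[0,1/2]$. Since $\varepsilon_{n}-\varepsilon_{n+1}=2(1-\alpha_{n})+\kappa_{n}$, equation (\ref{TN}) becomes
\[
(1-\alpha_{n}p)t_{n}=-\kappa_{n}(1-\tfrac{7}{8}\alpha_{n}).
\]
Consequently $-\delta\leq t_{n}<0$ for $n\geq1$.\smallskip

\emph{Improvement.} The function to be minimized is $\ell(x,a):=C(x,a)+\alpha_{n}\mu_{a}(v_{n})$. Let $\bar{\ell}$ be obtained from $\ell$ by replacing $\alpha_{n}$ with $1$, and $t_{n}$ and all $\varepsilon_{m},\kappa_{m}$ with $0$. Since $0\leq h_{n}\leq4$,
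\[
|\ell-\bar{\ell}|\leq\varepsilon_{1}+|t_{n}|+4(1-\alpha_{n})+4\kappa_{1}\leq10\delta<1/8.
\]
By (\ref{INT}),
\begin{align*}
\bar{\ell}(x,n+1) & =3-2I_{B_{n+1}}(x),\\
\bar{\ell}(x,n+2) & =4-2I_{B_{n+2}}(x),\\
\bar{\ell}(x,n) & =5-2I_{B_{n}}(x)\qquad(n\geq1),
\end{align*}
and $\bar{\ell}(x,a)\geq13/4$ for every other action. Hence $\varphi_{n+1}(x)$ beats each other action for $\bar{\ell}$ by at least $1/4$, and so beats it strictly for $\ell$, with one exception: for $n\geq1$ and $x\in B_{n}$, the actions $n$ and $n+1$ are tied for $\bar{\ell}$. For such $x$, equation (\ref{TN}) gives
\[
\ell(x,n+1)-\ell(x,n)=2+(t_{n}-2)=t_{n}<0.
\]
Thus $\varphi_{n+1}(x)$ is the unique minimizer at every state.

Finally, (\ref{MU}) shows that $T_{\varphi_{n}}h_{n}\geq h_{n}+1$ for $n\geq1$, and $T_{\varphi_{0}}h_{0}=h_{0}+13/4$. Since $h_{n}$ is bounded, $J(\varphi_{n},x)\geq1$ for all $n$ and $x$.
\end{proof}

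\begin{remark}
\upshape Because the minimizers are unique, no tie-breaking rule can prevent this failure, not even the choice of a best improvement policy proposed in \cite{VL23}. Value iteration, in contrast, converges geometrically in this model, since by (b) the operator $T$ is a contraction in the span seminorm.
\end{remark}

To treat an arbitrary convergent series, the algorithm has to be kept idle until the tail of the series is small. This completes the characterization.

\begin{theorem}
\label{IFF}For a nondecreasing sequence $\{\alpha_{n}\}\subset(0,1)$ with limit one, the following statements are equivalent:\smallskip

(a) $\sum_{n}(1-\alpha_{n})=\infty$;\smallskip

(b) $\sup_{x}J(f_{n},x)\rightarrow J^{\ast}$ for every run of the algorithm in every model satisfying Conditions \ref{GC}, \ref{CC} and \ref{UC};\smallskip

(c) $\inf_{n}\inf_{x}J(f_{n},x)=0$ for every run with $W=0$ in every model that satisfies Condition \ref{CC} and has compact state and action spaces, bounded costs, and a stationary policy with zero one-step cost.
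\end{theorem}

\begin{proof}
Theorem \ref{PIA} shows that (a) implies (b). The models in (c) have $\rho^{\ast}=J^{\ast}=0$, so (b) implies (c). Suppose now that the series converges. A model violating (c) will be constructed.

Choose $L\geq1$ with $3\sum_{n\geq L}(1-\alpha_{n})\leq\delta$. For $\alpha\in(0,1)$ define
\[
\theta_{1}(\alpha):=\alpha,\qquad\theta_{i}(\alpha):=\alpha\frac{1+\theta_{i-1}(\alpha)}{2},\qquad\beta(\alpha):=\alpha\theta_{L}(\alpha).
\]
By induction, $0<\theta_{i}(\alpha)\leq\alpha$ and $1-\theta_{i}(\alpha)\leq2(1-\alpha)$. Hence $1-\beta(\alpha)\leq3(1-\alpha)$, and the model of Theorem \ref{EX} can be built for the sequence $\{\beta(\alpha_{L+n})\}_{n\geq0}$. Keep the notation of that proof and put
\[
K:=\frac{4}{1-\alpha_{L}},\qquad c_{L+1}:=0,\qquad c_{i}:=\frac{4(c_{i+1}+K)}{\alpha_{0}}\quad(i=L,\ldots,1).
\]

Enlarge the state space to the disjoint union of $X$ and $A\times\{1,\ldots,L\}$. At $x\in X$ the action $a$ still costs $C(x,a)$, but it now leads to the state $(a,L)$. Two new actions are available at $(a,i)$:

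\begin{description}
\item[Exit.] The cost is $c_{i}$ and the next state has law $\mu_{a}$.

\item[Wait.] The cost is zero. The next state has law $\mu_{a}$ if $i=1$. If $i>1$, with equal probabilities it is either drawn from $\mu_{a}$ or equal to $(a,i-1)$.
\end{description}

This model has compact spaces and bounded costs, and it satisfies Condition \ref{CC}. The policy that uses $\infty$ on $X$ and waits elsewhere has zero cost.

Let $v\geq0$ be the $\alpha$-discounted cost of a stationary policy that waits at $(a,1),\ldots,(a,i-1)$. At $(a,i)$, the expression $C+\alpha Qv$ equals $\theta_{i}(\alpha)\mu_{a}(v)$ for waiting and $c_{i}+\alpha\mu_{a}(v)$ for exiting, and
\begin{equation}
\theta_{i}(\alpha)\mu_{a}(v)<c_{i}+\alpha\mu_{a}(v).\label{WAIT}
\end{equation}

For $0\leq n\leq L$, let $g_{n}$ be the policy that uses the action $0$ on $X$ and waits at $(a,i)$ exactly when $a=0$ or $i\leq n$. Start from $f_{0}=g_{0}$, and suppose that $f_{n}=g_{n}$ for some $n<L$. On $X$, the function $v_{n}$ is $h_{0}$ plus a constant, and $0\leq v_{n}\leq K$. At $(a,i)$ it equals $\theta_{i}(\alpha_{n})\mu_{a}(v_{n})$ if $g_{n}$ waits there, and $c_{i}+\alpha_{n}\mu_{a}(v_{n})$ otherwise. Since $0$ is isolated in $A$, the function $v_{n}$ is continuous. The improvement step is then determined as follows.

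\begin{itemize}
\item If $a=0$ or $i\leq n+1$, waiting is strictly better at $(a,i)$ by (\ref{WAIT}).

\item If $a\neq0$ and $i>n+1$, exiting is strictly better, because waiting has value at least $\alpha_{0}c_{i-1}/2>c_{i}+K$.

\item On $X$, the action $0$ has value at most $K$, and any other action has value at least $\alpha_{0}c_{L}>K$.
\end{itemize}

Thus $f_{n+1}=g_{n+1}$. In particular, $f_{L}$ equals $\varphi_{0}$ on $X$ and waits at all the other states.

Suppose next that $f_{L+n}$ equals $\varphi_{n}$ on $X$ and waits elsewhere. Write $\alpha:=\alpha_{L+n}$ and $v:=v_{L+n}$. Then $v(a,i)=\theta_{i}(\alpha)\mu_{a}(v)$, so the restriction of $v$ to $X$ is the $\beta(\alpha)$-discounted cost of $\varphi_{n}$ in the original model. In particular, $v$ is continuous. At $x\in X$ the improvement step minimizes $C(x,a)+\beta(\alpha)\mu_{a}(v)$. By the proof of Theorem \ref{EX} and by (\ref{WAIT}), the policy $f_{L+n+1}$ equals $\varphi_{n+1}$ on $X$ and waits elsewhere.

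Consequently, under each $f_{n}$ the process enters $X$ within $L$ steps, and its successive visits to $X$ form the chain of one of the policies $\varphi_{j}$ in the original model. The times between visits are i.i.d., independent of that chain, and have mean at most $3$. The average cost is that of $\varphi_{j}$ divided by this mean. Hence $J(f_{n},\cdot)\geq1/3$ for all $n$, and (c) fails.
\end{proof}

\end{document}
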